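# ProbeSHAP: Matching the Best Interaction Frontier Without Knowing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley value estimators gain accuracy by modeling interactions between features. PolySHAP fits a polynomial on a chosen set of interactions, called its frontier. With $d$ features there are about $d^k$ interactions of order $k$, and a realistic budget pays for few of them. Existing rules for choosing among them come with no guarantee relative to the best choice.

In this work, we give an estimator with such a guarantee. For every game, ProbeSHAP is unbiased, and its mean squared error is within a factor $1+\varepsilon$, plus a negligible additive term, of that of an oracle. The oracle is given the best frontier with $s$ terms of order at most $k$, together with the exact coefficients. Up to logarithmic factors, ProbeSHAP needs $C^k s/\varepsilon^3$ game evaluations, all fixed in advance. Its running time is polynomial in this budget.

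We also prove a matching lower bound. For fixed $k\ge3$ and budgets $d\le m\le c\,d^{\lceil k/2\rceil}$, no estimator can match all frontiers with more than $O(m\log^3 d)$ terms, even if it is adaptive and fits no surrogate. The number of interactions that a budget can exploit is thus determined up to logarithmic factors.

## 1 Introduction

The Shapley value is a standard way to attribute a model's output to its $d$ inputs. The inputs are the players $D=\{1,\dots,d\}$ of a game $\nu:2^D\to\mathbb R$ with $\nu(\emptyset)=0$. The task is to estimate the vector $\phi[\nu]$ of Shapley values from $m\ll2^d$ evaluations of $\nu$.

KernelSHAP (Lundberg & Lee, 2017) fits a linear surrogate to $\nu$ under the loss

$$\mathcal L(u)=\sum_{0<|S|<d}\mu(S)\,u(S)^2,\qquad \mu(S)=\binom{d-2}{|S|-1}^{-1}.$$

PolySHAP (Fumagalli, Witter & Musco, 2026) adds the monomials in an *interaction frontier* $\mathcal I$. Let $R_{\mathcal I}$ be the loss left by the best fit on $\mathcal I$. An estimator that knows this fit and samples the remainder has mean squared error $R_{\mathcal I}/m$ (Section 3).

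Accuracy therefore depends on the frontier. The authors of PolySHAP report only modest gains for $d\ge60$, where few order-3 terms fit the budget, and they leave the detection of important interactions to future work. They also prove that paired sampling accounts for all order-2 interactions without fitting any of them. This raises two questions. Can an estimator do as well as the best frontier without being told what it is? And can it, as paired sampling does, benefit from many more interactions than it has evaluations?

We answer the first question positively. Let $R_{s,k}$ be the smallest residual among all frontiers with at most $s$ terms of order at most $k$. Our estimator, ProbeSHAP, has error essentially $(1+\varepsilon)R_{s,k}/m$ on every game. For fixed $k$ and $\varepsilon$, this holds with $s=m/\mathrm{polylog}(m)$.

A sparse Fourier transform alone does not give this result, for two reasons. First, it controls error under the uniform distribution, which hardly sees coalitions whose size is far from $d/2$. The Shapley value gives every size equal weight. Second, under $\mathcal L$, many weak interactions can add up coherently. The average of $s$ random order-2 monomials has coefficients of size $1/s$, yet it is close to $(|S|/d)^2$. We handle the first problem by searching on random subcubes of all densities. We handle the second by letting the detected coefficients depend on the coalition size, so that they absorb the joint effect of the undetected ones.

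Our second main result answers the other question negatively, for every order $k\ge3$ and all budgets from $d$ up to the order of $d^{\lceil k/2\rceil}$. Counting parameters cannot prove this: the estimator outputs only $d$ numbers, and at order 2 the conclusion is false.

**Contributions.**

- We introduce *ProbeSHAP*, an unbiased, nonadaptive, polynomial-time estimator that matches the best frontier of size $s$ and order $k$ from $\tilde O(C^ks/\varepsilon^3)$ evaluations (Theorem 4.5).
- We prove that every estimator with such a guarantee needs $\tilde\Omega(\min\{s,d^{\lceil k/2\rceil}\})$ evaluations (Theorem 5.1). Exponential dependence on $k$ is also unavoidable (Proposition 5.2).

## 2 Related Work

**Surrogate-Based Estimators.** LeverageSHAP (Musco & Witter, 2025) and PolySHAP have guarantees for a frontier fixed in advance. Liu et al. (2026) derive the first-order error of such estimators. RegressionMSR (Witter et al., 2025) makes an arbitrary surrogate unbiased by sampling its residual, and we use this step. ProxySPEX (Butler et al., 2025) and OddSHAP (Fumagalli, Butler et al., 2026) select interactions with boosted trees. To our knowledge, none of these methods is known to compete with the best selection.

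**Sparse Transforms.** Finding large Fourier coefficients by queries goes back to Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Gopalan et al. (2008) use it for agnostic learning. Amrollahi et al. (2019) give near-linear query bounds for sparse low-degree set functions under the uniform distribution. FourierSHAP (Gorji et al., 2025) and SPEX (Kang et al., 2025) apply such transforms to explanations, and Kang et al. (2024) recover sparse Möbius transforms under assumptions on the support and the noise. Our hashing and decoding subroutine comes from this literature. What is new is its use to obtain a $(1+\varepsilon)$ guarantee under the Shapley loss for arbitrary games.

**Exact Computation and Lower Bounds.** Hu & Wang (2023) compute the Shapley values of order-$k$ games exactly from $O(d^{\lceil k/2\rceil})$ evaluations. Uribarri & Matakos (2026) prove that exactness on all such games requires this many. Their bound does not cover approximate estimation or small frontiers.

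## 3 Preliminaries on Shapley Regression

**Notation.** Throughout, $d\ge2$. For a coalition $S$, we write $x_i=\mathbb 1[i\in S]$, $x_T=\prod_{i\in T}x_i$ and $\tilde x_S=(x_i-|S|/d)_{i\in D}$. A game is *centered* if it vanishes at $\emptyset$ and $D$. We work with the centered game

$$f(S)=\nu(S)-\tfrac{|S|}{d}\,\nu(D),\qquad \phi[\nu]=\phi[f]+\tfrac{\nu(D)}d\mathbf 1,$$

and set $R_0=\mathcal L(f)$.

**PolySHAP.** A frontier $\mathcal I$ is a family of subsets of $D$ with at least two elements each. Its *order* is the size of its largest member. Its *terms* are its members and the $d$ singletons. The PolySHAP fit $g_{\mathcal I}$ minimizes $\mathcal L(\nu-g)$ over linear combinations $g$ of the monomials $x_T$ of these terms, subject to $g(D)=\nu(D)$. For $s\ge d$, define

$$R_{\mathcal I}=\mathcal L(\nu-g_{\mathcal I}),\qquad R_{s,k}=\min\{R_{\mathcal I}:\ d+|\mathcal I|\le s,\ \mathcal I\text{ has order at most }k\}.$$

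**Regression Adjustment.** *Uniform-size sampling* draws $|S|$ uniformly from $\{1,\dots,d-1\}$, and then a uniform coalition of that size. The following facts are standard.

**Lemma 3.1.** *A centered game $u$ has $\phi[u]=\frac1{d-1}\sum_{0<|S|<d}\mu(S)u(S)\tilde x_S$. Under uniform-size sampling, the vector*

$$Z_u(S)=\frac{d(d-1)}{|S|(d-|S|)}\,u(S)\,\tilde x_S$$

*satisfies $\mathbb E Z_u=\phi[u]$ and $\mathbb E\|Z_u\|_2^2=\mathcal L(u)$.*

Consider an oracle that knows $g_{\mathcal I}$ and adds to $\phi[g_{\mathcal I}]$ the mean of $m$ independent copies of $Z_{\nu-g_{\mathcal I}}$. Theorem 4.3 of Fumagalli, Witter & Musco (2026) says that $\phi[\nu-g_{\mathcal I}]=0$, so this oracle has mean squared error exactly $R_{\mathcal I}/m$. This is also the leading error of PolySHAP itself under uniform-size sampling as $m\to\infty$ (Liu et al., 2026, Proposition 2). Our benchmark is therefore $R_{s,k}/m$.

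## 4 Matching the Best Interaction Frontier

We first describe the surrogate, then the construction of its frontier, and then the full algorithm. Proofs are in Appendix A. Fix $1\le k\le d\le s$ and $\varepsilon,\delta\in(0,1)$, and put

$$\varepsilon_0=\frac\varepsilon8,\qquad \delta_0=\frac\delta4,\qquad \tau=\frac{\varepsilon_0}{4d},\qquad \Lambda=2\ln\frac{1-\tau}{\tau},\qquad n=2^ks.$$

### 4.1 Size-Dependent Interaction Representation

In the spirit of Owen (1972), we view the Shapley weights as a mixture of product distributions. Write $v=p(1-p)$. Draw $p$ with density $1/(\Lambda v)$ on $[\tau,1-\tau]$, and put each player in $S$ independently with probability $p$. We call the law of $(p,S)$ the *lifted distribution*. For functions of $(p,S)$, let $\langle h,h'\rangle=\mathbb E[hh']$ and $\|h\|^2=\langle h,h\rangle$.

The functions $\pi_T(p,S)=\prod_{i\in T}(x_i-p)$ are orthogonal given $p$, and $\mathbb E[\pi_T^2\mid p]=v^{|T|}$.

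**Definition 4.1.** Let $\mathcal F$ be a family of sets of size at most $k$ that is closed under taking subsets. Its *lifted space* is

$$V(\mathcal F)=\Big\{\sum_{T\in\mathcal F}\psi_T(p)\,\pi_T(p,S):\ \psi_T\text{ is a polynomial of degree at most }k\Big\}.$$

The *surrogate game* of $h\in V(\mathcal F)$ is the centered game with $\bar h(S)=\mathbb E[h(p,S)\mid S]$ for $0<|S|<d$.

**Lemma 4.2 (Lifting Lemma).**

1. *Every centered game $u$ satisfies $(d-1)\Lambda\|u\|^2\le\mathcal L(u)$.*
2. *Every $h\in V(\mathcal F)$ satisfies $\mathcal L(f-\bar h)\le(1+\varepsilon_0)(d-1)\Lambda\|f-h\|^2$.*
3. *Let $K=C_0^k\Lambda$ for a suitable absolute constant $C_0$. If $\deg\psi\le k$ and $|T|\le k$, then $\max_{[0,1]}\psi^2\le K\|\psi\pi_T\|^2$.*

The Shapley values of $\bar h$ are explicit. For $0<|S|<d$ we have $\bar h(S)=\sum_{T\in\mathcal F}c_T(|S|)\,x_T$, where each $c_T(j)$ is a ratio of integrals of univariate polynomials. By Lemma 3.1, the term $T$ gives each of its members

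$$\frac1d\sum_{j=1}^{d-1}c_T(j)\binom{j-1}{|T|-1}\Big/\binom{d-1}{|T|-1}.\tag{1}$$

The other players receive equal amounts, chosen so that the total is zero.

### 4.2 Construction of the Interaction Frontier

A biased product distribution is a mixture of uniform distributions on subcubes (see, e.g., Ahlberg et al., 2014). Draw $p$ as above, and put each player in a set $W$ independently with probability $2\min\{p,1-p\}$. For $\omega=(p,W)$ and $Y\subseteq D$, let

$$S_\omega(Y)=\begin{cases}Y\cap W,&p\le1/2,\\ Y\cup(D\setminus W),&p>1/2.\end{cases}$$

If $Y$ is uniform, then $(p,S_\omega(Y))$ has the lifted distribution. Write $f_\omega(Y)=f(S_\omega(Y))$, and let $\hat f_\omega(T)$ be its coefficients in the basis $\chi_T(Y)=(-1)^{|T\setminus Y|}$.

Let $\ell=k\lceil\log_2(d+1)\rceil$. The parity checks of a BCH code give sets $C_1,\dots,C_\ell\subseteq D$ such that any $T$ with $|T|\le k$ can be efficiently decoded from the parities of the numbers $|T\cap C_i|$ (MacWilliams & Sloane, 1977). Put $C_0'=\emptyset$ and $C_i'=C_i$ for $i\ge1$.

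A **probe with $B=2^b$ buckets** consists of three steps.

1. Draw $\omega$ and independent uniform sets $Y_0,H_1,\dots,H_b\subseteq D$. For $w\in\{0,1\}^b$, let $H(w)$ be the symmetric difference of the $H_j$ with $w_j=1$.
2. For $0\le i\le\ell$ and each bucket $a\in\{0,1\}^b$, compute
$$A_i(a)=\frac1B\sum_w(-1)^{a\cdot w}f_\omega\big(Y_0\,\triangle\,C_i'\,\triangle\,H(w)\big).$$
3. For each bucket, declare parity $i$ odd if $A_i(a)A_0(a)<0$. If these parities decode to a set of size at most $k$, return that set.

A probe uses $(\ell+1)B$ evaluations and returns at most $B$ sets.

For the analysis, fix a frontier attaining $R_{s,k}$. Let $e$ be its residual and let $g=f-e$. Let $\mathcal G$ be the family of all subsets of its terms, so that $|\mathcal G|\le n$. Write $\rho(\omega)^2=\mathbb E_Y[e_\omega(Y)^2]$, and define the *visibility* of $T$ on $\omega$ by

$$\theta_T(\omega)=\min\big\{1,\ n\hat f_\omega(T)^2/\rho(\omega)^2\big\}.$$

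Here $0/0=0$, and a positive number divided by zero is infinite.

**Lemma 4.3.** *Let $T\in\mathcal G$. Given any $\omega$ with $B\,\theta_T(\omega)\ge2(\ell+2)n$, the probe returns $T$ with probability at least $1/2$.*

An interaction may be faintly visible on many subcubes or clearly visible on a few. We cover both cases with the work-investment schedule of Levin (1985). Let $B_0$ be the least power of two that is at least $2(\ell+2)n$. Let $M=\lceil2\ln(n/\delta_0)\rceil$, and let $J\ge0$ be the least integer with

$$\eta:=(2J+3)2^{-J}\le\frac{\varepsilon_0}{6K}.$$

For each $j=0,\dots,J$, run $2^{J-j}M$ independent probes with $2^jB_0$ buckets. Let $\mathcal F$ consist of all subsets of the returned sets.

**Theorem 4.4.** *With probability at least $1-\delta_0$, some $h\in V(\mathcal F)$ satisfies $\|f-h\|^2\le(1+\varepsilon_0)\|e\|^2$.*

The theorem does not claim that the best frontier is recovered, or that the missed part of $g$ is small. The proof shows that the missed part is nearly uncorrelated with $f$, so dropping it barely increases the loss.

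### 4.3 ProbeSHAP Algorithm

The probes have $B_*=(J+1)2^JMB_0$ buckets in total. Hence $\dim V(\mathcal F)\le n_*:=(k+1)2^kB_*$. We split the budget as

$$m_1=(\ell+1)B_*,\qquad m_2=\Big\lceil8Kn_*\Big(\frac1{\varepsilon_0}+\ln\frac{n_*}{\delta_0}\Big)\Big\rceil,\qquad m_3=m-m_1-m_2-1.$$

**Algorithm 1: ProbeSHAP**

1. Evaluate $\nu(D)$. Run the probes of Section 4.2 to obtain $\mathcal F$.
2. Draw $m_2$ pairs $(p,S)$ from the lifted distribution. Form the empirical Gram matrix $G$ of an orthonormal basis of $V(\mathcal F)$.
3. If $G\succeq I/2$, let $\hat h$ be the least squares fit to $f$ in $V(\mathcal F)$ on these pairs. Otherwise let $\hat h=0$.
4. Let $\bar h$ be the surrogate game of $\hat h$, and compute $\phi[\bar h]$ by (1).
5. Draw $S_1,\dots,S_{m_3}$ by uniform-size sampling, and return
$$\hat\phi=\frac{\nu(D)}d\mathbf 1+\phi[\bar h]+\frac1{m_3}\sum_{j=1}^{m_3}Z_{f-\bar h}(S_j).$$

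**Theorem 4.5 (ProbeSHAP Matches the Best Frontier).** *There is an absolute constant $C$ such that the following holds whenever*

$$m\ \ge\ C^k\,\frac{s}{\varepsilon^3}\,\log^7\frac{s}{\varepsilon\delta}.$$

*For every game $\nu$, the output of ProbeSHAP is unbiased, sums to $\nu(D)$, and satisfies*

$$\mathbb E\|\hat\phi-\phi[\nu]\|_2^2\ \le\ \frac{(1+\varepsilon)\,R_{s,k}+\delta R_0}{m}.$$

*If $R_{s,k}=0$, the output is exact with probability at least $1-\delta$.*

The budget depends only polylogarithmically on $1/\delta$. The additive term can therefore be made smaller than $R_0$ by any polynomial factor at little cost.

**Computational Complexity.** The evaluated coalitions do not depend on $\nu$, so they can be submitted in one batch. The remaining work consists of Hadamard transforms, decoding, univariate integrals and one regression with fewer than $m$ variables. It takes time polynomial in $m$, with an exponent independent of $k$. The $d^k$ candidate interactions are never listed.

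### 4.4 Other Surrogates

**Corollary 4.6.**

1. *After increasing $C$, Theorem 4.5 holds with $R_{s,k}$ replaced by the least value of $\mathcal L(\nu-g')$. Here $g'$ ranges over all sums of $s$ functions of at most $k$ players each that agree with $\nu$ at $\emptyset$ and $D$.*
2. *Call a frontier hierarchical if every nonempty subset of a term is a term. With budget and time $\mathrm{poly}(s,1/\varepsilon,\log(1/\delta))$, ProbeSHAP matches the best hierarchical frontier with $s$ terms, of any order.*
3. *Fix $k$, and let $\nu=\sum_{1\le|T|\le k}a_Tx_T$ with $\sum_T|a_T|\le1$. For $m\ge d\,\mathrm{polylog}(d)$, ProbeSHAP achieves mean squared error $\tilde O(d/m^2)$.*

The first class contains the Fourier surrogates with $s$ terms of order at most $k$, and the depth-$k$ tree ensembles with $s$ leaves, subject to the two endpoint constraints. ProbeSHAP can also be combined with paired sampling. Apply it to $\frac12(f(S)-f(D\setminus S))$, which has the same Shapley values as $f$ (Fumagalli, Butler et al., 2026).

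## 5 Interactions Beyond Order Two Are Not Free

ProbeSHAP spends at least one evaluation per interaction. Paired sampling does much better at order 2, where it removes about $d^2/2$ interactions by merely doubling the number of evaluations. At higher orders, nothing comparable is possible until the budget reaches the order of $d^{\lceil k/2\rceil}$.

**Theorem 5.1 (Lower Bound).** *Fix $k\ge3$. There are $c,C>0$, depending only on $k$, with the following property. Let $d\le m\le c\,d^{\lceil k/2\rceil}$, $A\ge1$ and $\delta\le c/\ln^2d$. Suppose that a randomized, adaptive estimator with at most $m$ evaluations satisfies*

$$\mathbb E\|\hat\phi-\phi[\nu]\|_2^2\le\frac{A\,R_{s,k}+\delta R_0}{m}\qquad\text{for every game }\nu.\tag{2}$$

*Then $s\le C\,A^{3/2}\,m\ln^3d$.*

Take $A=2$ and $\delta=1/d$, and let $d\,\mathrm{polylog}(d)\le m\le c\,d^{\lceil k/2\rceil}$. By Theorems 4.5 and 5.1, the largest $s$ for which (2) is achievable equals $m$ up to logarithmic factors. Adaptivity and unlimited computation gain at most such factors.

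The hard games are sums of many random interactions plus weaker Gaussian noise. A rank argument shows that no fixed set of $m$ coalitions determines the Shapley values of a random interaction accurately. A change of measure that deletes one interaction at a time then extends this to adaptive, nonlinear estimators. The rank argument must stop at the order of $d^{\lceil k/2\rceil}$, where the exact formula of Hu & Wang (2023) becomes available.

**Dependence on the Order.** The factor $C^k$ in Theorem 4.5 cannot be replaced by a subexponential function of $k$.

**Proposition 5.2.** *Let $d=k$ be a multiple of 3, $s=k+2^{k/3}$ and $\delta\le2^{-k}/(10k)$. If an adaptive estimator satisfies (2) for some finite $A$, then $m>\frac12\binom{k}{k/3}\ge1.5^k\,s/\mathrm{poly}(k)$.*

## 6 Conclusion & Future Work

For any fixed order, a budget of $m$ evaluations suffices to match the best frontier with nearly $m$ terms, on every game and in polynomial time (Theorem 4.5). Below the budget needed for exact computation at that order, no estimator can match substantially larger frontiers (Theorem 5.1).

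These results are theoretical. We ran no experiments, and the constants and logarithmic factors in Algorithm 1 are too large to use unchanged at benchmark budgets. The hard frontiers in Proposition 5.2 are not hierarchical. It remains open whether a polynomial-time estimator can match hierarchical frontiers of order $\Theta(\log s)$ with a near-linear budget.

## Appendix A: Proofs

### A.1 Adjustment and Lifting Lemmas

*Proof of Lemma 3.1.* Let $|S|=j$. The coefficient of $u(S)$ in $\phi_i[u]$ is $(j-1)!(d-j)!/d!$ if $i\in S$, and $-j!(d-j-1)!/d!$ otherwise. In both cases it equals $\mu(S)(\tilde x_S)_i/(d-1)$. The two moment formulas follow from

$$\binom dj\mu(S)=\frac{d(d-1)}{j(d-j)},\qquad\|\tilde x_S\|_2^2=\frac{j(d-j)}d.\qquad\square$$

The first of these identities also gives $\sum_{0<|S|<d}\mu(S)=O(d\ln d)$.

*Proof of Lemma 4.2.* A coalition $S$ of size $0<j<d$ has lifted probability

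$$\Pr(S)=\frac1\Lambda\int_\tau^{1-\tau}p^{j-1}(1-p)^{d-j-1}\,dp.$$

The same integral over $[0,1]$ equals $\mu(S)/(d-1)$. The normalized integrand is the density of the $j$-th smallest of $d-1$ independent uniform variables. That variable lies outside $[\tau,1-\tau]$ with probability at most $2d\tau=\varepsilon_0/2$. Hence

$$(d-1)\Lambda\Pr(S)\ \le\ \mu(S)\ \le\ (1+\varepsilon_0)(d-1)\Lambda\Pr(S).$$

The left inequality gives part 1. The right inequality and conditional Jensen give part 2.

For part 3, we have $v\ge3/16$ on $[1/4,3/4]$, so

$$\|\psi\pi_T\|^2\ge\Lambda^{-1}(3/16)^k\int_{1/4}^{3/4}\psi^2\,dp.$$

Expand $\psi$ in Legendre polynomials on this interval. The bound $|P_j|\le4^j$ on $[-2,2]$ and Cauchy–Schwarz give

$$\max_{[0,1]}\psi^2\le2(k+1)^2\,16^k\int_{1/4}^{3/4}\psi^2\,dp.\qquad\square$$

### A.2 Probes Find a Good Frontier

*Proof of Lemma 4.3.* Define $\mathrm{hash}(U)=(|U\cap H_j|\bmod2)_{j\le b}$. Two distinct sets have the same hash with probability $1/B$. Expanding $f_\omega$ gives

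$$A_i(a)=\sum_{U:\ \mathrm{hash}(U)=a}\hat f_\omega(U)\,\chi_U(Y_0)\,(-1)^{|U\cap C_i'|}.$$

Consider the bucket of $T$. It contains another member of $\mathcal G$ with probability at most $n/B$.

The Fourier support of $g_\omega$ lies in $\mathcal G$, so $\sum_{U\notin\mathcal G}\hat f_\omega(U)^2\le\rho^2$. Since $Y_0$ is uniform, the contribution of these $U$ to each $A_i$ has second moment at most $\rho^2/B$. By Markov's inequality, its absolute value reaches $|\hat f_\omega(T)|$ with probability at most

$$\frac{\rho^2}{B\hat f_\omega(T)^2}\le\frac{n}{B\theta_T}.$$

The total probability of these $\ell+2$ bad events is at most $(\ell+2)n/(B\theta_T)\le1/2$. If none occurs, each $A_i$ has the sign of its $T$ term. All parities are then read correctly, and $T$ is returned. $\square$

*Proof of Theorem 4.4.* We proceed in four steps.

**Missed sets have low visibility.** Let $T\in\mathcal G$, and suppose that $\Pr_\omega(\theta_T\ge2^{-j})\ge2^{j-J}$ for some $0\le j\le J$. By Lemma 4.3, each probe at scale $j$ returns $T$ with probability at least $2^{j-J}/2$. So $T$ is missed with probability at most $\exp(-M/2)\le\delta_0/n$.

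If there is no such $j$, then the pointwise bound

$$\theta_T\le2^{-J}+\sum_{j=0}^J2^{1-j}\,\mathbb 1[\theta_T\ge2^{-j}]$$

gives $\mathbb E\theta_T\le\eta$. Thus, with probability at least $1-\delta_0$,

$$\mathbb E_\omega\theta_T\le\eta\qquad\text{for all }T\in\mathcal M:=\mathcal G\setminus\mathcal F.$$

Fix such an $\mathcal F$. From now on, $\omega$ is a fresh draw.

**The comparator.** For each $p$, expand $f=\sum_Tf_T(p)\pi_T$ and $g=\sum_{T\in\mathcal G}g_T(p)\pi_T$. Substituting $x_i=(x_i-p)+p$ shows that each $g_T$ is a polynomial of degree at most $k$. Let

$$h=\sum_{T\in\mathcal G\cap\mathcal F}g_T\pi_T\in V(\mathcal F),\qquad\text{so that}\qquad g-h=\sum_{T\in\mathcal M}g_T\pi_T.$$

We have $\langle h,g-h\rangle=0$. Expanding the square of $e=(f-h)-(g-h)$ therefore gives

$$\|f-h\|^2=\|e\|^2+2\langle f,g-h\rangle-\|g-h\|^2.\tag{3}$$

**Missed coefficients have small means.** The definition of visibility implies

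$$|\hat f_\omega(T)|\le\sqrt{\theta_T}\,\big(|\hat f_\omega(T)|+\rho/\sqrt n\big).$$

By Cauchy–Schwarz and $\mathbb E\rho^2=\|e\|^2$, every $T\in\mathcal M$ satisfies

$$\big(\mathbb E|\hat f_\omega(T)|\big)^2\le2\eta\,\big(\mathbb E\hat f_\omega(T)^2+\|e\|^2/n\big).$$

Because $\mathcal F$ is closed under subsets, the function $Y\mapsto h(p,S_\omega(Y))$ has Fourier support in $\mathcal F$. Hence $f$ and $f-h$ have the same subcube coefficients on $\mathcal M$. Parseval's identity gives $\sum_{T\in\mathcal M}\mathbb E\hat f_\omega(T)^2\le\|f-h\|^2$. Since $|\mathcal M|\le n$,

$$\sum_{T\in\mathcal M}\big(\mathbb E|\hat f_\omega(T)|\big)^2\le2\eta\,\big(\|f-h\|^2+\|e\|^2\big).\tag{4}$$

**From subcubes to correlation.** Let $\bar p=\min\{p,1-p\}$, so that $\bar p\ge v$. On the subcube $\omega$,

$$x_i-p=\tfrac12\mathbb 1[i\in W]\,\chi_{\{i\}}(Y)+\big(\mathbb E[x_i\mid\omega]-p\big).$$

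Given $p$, the coefficient $\frac12\mathbb 1[i\in W]$ has mean $\bar p$, and the last bracket has mean zero. These pairs are independent across players. So the coefficient of $\chi_T$ in the restriction of $\pi_U$ has conditional mean $\bar p^{|T|}\,\mathbb 1[U=T]$. It follows that $\mathbb E[\hat f_\omega(T)\mid p]=\bar p^{|T|}f_T(p)$, and hence

$$\langle f,g-h\rangle=\sum_{T\in\mathcal M}\mathbb E\big[v^{|T|}f_Tg_T\big]\le\sum_{T\in\mathcal M}\max_{[0,1]}|g_T|\cdot\mathbb E|\hat f_\omega(T)|.$$

Lemma 4.2(3) and orthogonality give $\sum_{T\in\mathcal M}\max g_T^2\le K\|g-h\|^2$. By Cauchy–Schwarz and (4),

$$\langle f,g-h\rangle\le\gamma\,\|g-h\|,\qquad\text{where }\gamma^2=2K\eta\,\big(\|f-h\|^2+\|e\|^2\big).$$

Insert this into (3), and use $2\gamma z-z^2\le\gamma^2$ and $2K\eta\le\varepsilon_0/3$. We obtain

$$\|f-h\|^2\le\frac{1+\varepsilon_0/3}{1-\varepsilon_0/3}\,\|e\|^2\le(1+\varepsilon_0)\|e\|^2.\qquad\square$$

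### A.3 ProbeSHAP Matches the Best Frontier

We use the matrix Chernoff bound (Tropp, 2012) in the following form. Let $G$ be the average of $N$ independent copies of $bb^\top$, where $b\in\mathbb R^q$, $\mathbb Ebb^\top=I$ and $\|b\|_2^2\le L$. Then $\Pr(G\not\succeq I/2)\le q\exp(-N/(8L))$.

*Proof of Theorem 4.5.* The analysis of the regression follows Cohen et al. (2013). Condition on $\mathcal F$, and let $h^*$ be the orthogonal projection of $f$ onto $V(\mathcal F)$.

This space has an orthonormal basis of functions of the form $\psi\pi_T$. By Lemma 4.2(3) and $|\pi_T|\le1$, their squares are at most $K$. The vector $b$ of basis functions thus satisfies $\|b\|_2^2\le Kn_*$. By the choice of $m_2$, the test $G\succeq I/2$ fails with probability at most $\delta_0$.

When the test succeeds, the coefficient vector of $\hat h-h^*$ is $G^{-1}$ times the sample mean of $(f-h^*)b$. This random vector has mean zero and second moment at most $Kn_*\|f-h^*\|^2$. Therefore

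$$\mathbb E\big[\|f-\hat h\|^2\mid\mathcal F\big]\le\Big(1+\frac{4Kn_*}{m_2}\Big)\|f-h^*\|^2+\delta_0\|f\|^2.$$

The factor in parentheses is at most $1+\varepsilon_0$. We always have $\|f-h^*\|\le\|f\|$, so Theorem 4.4 gives

$$\mathbb E\|f-h^*\|^2\le(1+\varepsilon_0)\|e\|^2+\delta_0\|f\|^2.$$

Combining these bounds with parts 1 and 2 of Lemma 4.2 yields

$$\mathbb E\,\mathcal L(f-\bar h)\le(1+\varepsilon_0)^3R_{s,k}+2(1+\varepsilon_0)^2\delta_0R_0.$$

We next count evaluations. Put $\lambda=\log\frac{s}{\varepsilon\delta}$. Up to factors $2^{O(k)}$, each of $\ell$, $K$, $M$, $J+1$ and $\ln(n_*/\delta_0)$ is at most $\lambda$, and $2^J$ is at most $\lambda^2/\varepsilon$. Thus

$$n_*\le2^{O(k)}s\lambda^5/\varepsilon,\qquad m_1+m_2+1\le2^{O(k)}s\lambda^7/\varepsilon^2.$$

For large enough $C$, it follows that $m_3\ge m/(1+\varepsilon_0)$.

By Lemma 3.1, conditionally on $\bar h$, the output is unbiased and has mean squared error at most $\mathcal L(f-\bar h)/m_3$. The stated bound follows from $(1+\varepsilon_0)^4\le1+\varepsilon$ and $2(1+\varepsilon_0)^3\delta_0\le\delta$.

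Each $\tilde x_S$ sums to zero, so the output sums to $\nu(D)$. Finally, let $R_{s,k}=0$. Outside events of total probability $2\delta_0$, we have $\hat h=h^*=f$. Then $\bar h=f$, and the output is exact. $\square$

*Proof of Corollary 4.6.* In part 1, $g'$ has at most $2^ks$ monomials and no constant term. Apply Theorem 4.5 with $d+2^ks$ in place of $s$.

In part 2, a member of size $k$ forces $2^k-1$ terms, so $k\le\log_2(s+1)$.

In part 3, let $u_T=x_T-\frac1{|T|}\sum_{i\in T}x_i$. This centered game is bounded by 1 and vanishes unless $S$ splits $T$. Given $p$, that event has probability at most $2kv$. The beta integral in A.1 therefore gives $\mathcal L(u_T)\le2kd$.

The game $\nu$ is linear plus $\sum_Ta_Tu_T$. Define a random game that equals $\mathrm{sign}(a_T)u_T$ with probability $|a_T|$, and zero with the remaining probability. Averaging $s-d$ independent copies shows that $R_{s,k}\le2kd/(s-d)$. Also $R_0=O(d\ln d)$. Apply Theorem 4.5 with $\varepsilon=1/2$, $\delta=1/m$ and the largest admissible $s$. $\square$

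### A.4 The Lower Bound

In this subsection, constants depend only on $k$. Let $r=\lceil k/2\rceil\ge2$. Choosing $c$ small in Theorem 5.1 forces $d$ to be large.

Draw players $a_j,b_j$ independently and uniformly. A *random atom* $t$ is a uniform sign times one of the games

$$t^{(1)}=\prod_{j=1}^{2r-1}(x_{a_j}-x_{b_j}),\qquad t^{(2)}=(x_{a_1}-x_{b_1})\prod_{j=2}^{r}(x_{a_j}-x_{b_j})^2,$$

each chosen with probability $1/2$. Atoms are centered and bounded by 1. Each has at most $2^k$ monomials, all of order at most $k$. There are at most $4d^{2k}$ atoms.

The next lemma uses the trace and rank argument of Welch (1974).

**Lemma A.1.** *There are $c,c_1>0$ such that the following holds for $d\le m\le c\,d^r$. For all coalitions $S_1,\dots,S_m$ and all $w_1,\dots,w_m\in\mathbb R^d$,*

$$\mathbb E_t\Big\|\phi[t]-\sum_{i=1}^m w_i\,t(S_i)\Big\|_2^2\ge c_1\frac dm.$$

*Proof.* Let $z_S=\sqrt{2/d}\,\tilde x_S$. For uniform players $a,b$, the product of the values of $x_a-x_b$ at $S$ and at $S'$ has mean $\langle z_S,z_{S'}\rangle$. For a family of vectors $\alpha_S\in\mathbb R^d$, define the $d^r\times d^r$ matrix

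$$Q(\alpha)=\sum_S\big(\alpha_S\otimes z_S^{\otimes(r-1)}\big)\big(z_S^{\otimes r}\big)^\top.$$

Expanding the square gives

$$\mathbb E\Big\|\sum_S\alpha_S\,t^{(1)}(S)\Big\|_2^2=\sum_{S,S'}\langle\alpha_S,\alpha_{S'}\rangle\langle z_S,z_{S'}\rangle^{2r-1}=\|Q(\alpha)\|_F^2.\tag{5}$$

Applying Jensen's inequality to the squared factors of $t^{(2)}$ gives

$$\mathbb E\Big\|\sum_S\alpha_S\,t^{(2)}(S)\Big\|_2^2\ge\Big\|\sum_S\|z_S\|_2^{2r-2}\alpha_Sz_S^\top\Big\|_F^2\ge\frac{(\operatorname{tr}Q(\alpha))^2}{d}.\tag{6}$$

For the error in the lemma, $Q(\alpha)=Q_\phi-Q_w$. Here $Q_\phi$ comes from the weights in Lemma 3.1, and $Q_w$ has rank at most $m$. Summing over coalition sizes gives

$$\operatorname{tr}Q_\phi=\sqrt{d/2}\ \sum_{j=1}^{d-1}\frac{d}{j(d-j)}\Big(\frac{2j(d-j)}{d^2}\Big)^r\ge c_2\sqrt d.$$

We claim that $\|Q_\phi\|_F^2=\mathbb E\|\phi[t^{(1)}]\|_2^2=O(d^{1-r})$. Call a factor of $t^{(1)}$ isolated if it shares no player with another factor. Swapping its two players negates the game, so all other players have Shapley value zero. Two isolated factors therefore force $\phi[t^{(1)}]=0$.

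If at most one factor is isolated, the graph joining factors that share a player has at most $r$ components. It then contains a forest with $r-1$ edges, which happens with probability $O(d^{1-r})$. An atom is bounded and depends on $O(1)$ players, so $\|\phi[t^{(1)}]\|_2=O(1)$. This proves the claim.

If $\operatorname{tr}Q_w\le\frac12\operatorname{tr}Q_\phi$, then (6) is at least $c_2^2/4\ge c_2^2d/(4m)$. Otherwise,

$$\|Q_w\|_F\ge\frac{\operatorname{tr}Q_w}{\sqrt m}\ge\frac{c_2}2\sqrt{d/m}.$$

For small $c$, the right side is at least $2\|Q_\phi\|_F$. Then (5) is at least $c_2^2d/(16m)$. $\square$

*Proof of Theorem 5.1.* Let $N=\lfloor(s-d)/2^k\rfloor$. If $N<m$, then $s=O(m)$ and we are done. Assume $N\ge m$, and put

$$\sigma^2=N^{1/3}m^{2/3}\ln d,\qquad\beta=\frac m{\sigma^2}\le\frac1{\ln d}.$$

**The random game.** Let $\nu=g+\xi$, where now $g=t_1+\dots+t_N$ is a sum of independent atoms. The noise $\xi$ is an independent mean-zero Gaussian game that vanishes at $\emptyset$ and $D$. On all other coalitions, its covariance is

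$$\mathbb E\,\xi(S)\xi(S')=\sigma^2\big(\mathbb 1[S=S']+\mathbb E_t\,t(S)t(S')\big).$$

The game $g$ is an admissible surrogate with at most $s$ terms. Using $\sum_S\mu(S)=O(d\ln d)$ and $\sigma^2\le N\ln d$, we get

$$\mathbb ER_{s,k}\le\mathbb E\,\mathcal L(\xi)=O(\sigma^2d\ln d),\qquad\mathbb ER_0=O(Nd\ln^2d).\tag{7}$$

We will show that every estimator has average error $\Omega(Nd/m)$ on this game.

**The law of the answers.** Fix the estimator's random seed. We may assume that it evaluates exactly $m$ distinct coalitions other than $\emptyset$ and $D$, and that its average error is finite. The answer vector $y\in\mathbb R^m$ determines these coalitions. For a game $u$, let $u_y\in\mathbb R^m$ list its values on them, and set

$$\Gamma_y=\mathbb E_t[t_yt_y^\top],\qquad\Sigma_y=\sigma^2(I+\Gamma_y),\qquad\kappa_y(t,t')=t_y^\top\Sigma_y^{-1}t'_y.$$

Multiplying the conditional densities of successive answers shows that, given $g$, the vector $y$ has density

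$$P_g(y)=\det(2\pi\Sigma_y)^{-1/2}\exp\big(-\tfrac12(y-g_y)^\top\Sigma_y^{-1}(y-g_y)\big).$$

This holds with any centered game in place of $g$. Successive Gaussian conditioning also shows that the conditional mean of $\phi[\xi]$, given the atoms and $y$, is $W_y(y-g_y)$. The matrix $W_y$ depends only on the evaluated coalitions.

The conditional mean of $\phi[\nu]-\hat\phi$ is therefore

$$E=\sum_{j=1}^N\big(\phi[t_j]-W_y\,(t_j)_y\big)+W_y\,y-\hat\phi(y).$$

By Jensen's inequality, it suffices to bound $\mathbb E\|E\|_2^2$ from below.

**A test vector.** For each $y$, regress $\phi[t]$ linearly on $t_y$ under the law of a random atom. Let $\Delta_y(t)$ be the residual, scaled so that $\mathbb E_t\|\Delta_y(t)\|_2^2=1$. It is odd in $t$ and uncorrelated with $t_y$. By Lemma A.1,

$$\mathbb E_t\langle\phi[t],\Delta_y(t)\rangle\ge\sqrt{c_1d/m}.$$

In the spirit of the bound of Bobrovsky & Zakai (1976), define

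$$U=\sum_{j=1}^N\Delta_y(t_j)\,\frac{P_{g-t_j}(y)}{P_g(y)}.$$

In the $j$-th term of $\mathbb E\langle E,U\rangle$, the density of $y$ becomes $P_{g-t_j}$, which does not depend on $t_j$. Average over $t_j$ with $y$ and the other atoms fixed. Since $\Delta_y$ has mean zero and is uncorrelated with $t_y$, only the summand $\phi[t_j]$ of $E$ contributes. Hence

$$\mathbb E\langle E,U\rangle\ge N\sqrt{c_1d/m}.\tag{8}$$

**Off-diagonal terms of $\mathbb E\|U\|_2^2$.** For two of the atoms, $t$ and $t'$, expanding the exponents gives

$$\frac{P_{g-t}(y)\,P_{g-t'}(y)}{P_g(y)}=P_{g-t-t'}(y)\,\exp\kappa_y(t,t').$$

The density on the right depends on neither atom. Each off-diagonal term is thus an average over $y$ of

$$\sum_{q\ge0}\frac1{q!}\,\mathbb E_{t,t'}\big[\langle\Delta_y(t),\Delta_y(t')\rangle\,\kappa_y(t,t')^q\big].$$

The terms with even $q$ vanish because $\Delta_y$ is odd. The term $q=1$ vanishes because $\Delta_y$ is uncorrelated with $t_y$.

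The kernel $\kappa_y$ is positive semidefinite, and its diagonal is at most $\beta$. As an operator on square-integrable functions of an atom, it has norm

$$\|\Sigma_y^{-1/2}\Gamma_y\Sigma_y^{-1/2}\|_{\mathrm{op}}\le\sigma^{-2}.$$

Schur's inequality for entrywise products states that $\|X\circ X'\|_{\mathrm{op}}\le\|X\|_{\mathrm{op}}\max_iX'_{ii}$ when $X'$ is positive semidefinite. So the pointwise power $\kappa_y^q$ has operator norm at most $\sigma^{-2}\beta^{q-1}$. Summing over $q\ge3$, each off-diagonal term is at most $\sigma^{-2}\beta^2$. Their total is at most $N^2m^2/\sigma^6\le N$.

**Diagonal terms.** Let $g'$ be the sum of the other $N-1$ atoms. Given $g'$, a diagonal term equals

$$\int P_{g'}(y)\;\mathbb E_t\Big[\|\Delta_y(t)\|_2^2\,\frac{P_{g'}(y)}{P_{g'+t}(y)}\Big]dy\ \le\ \exp(\beta/2)\ \mathbb E_{y\sim P_{g'}}\max_t\exp(-\zeta_t),$$

where $\zeta_t=t_y^\top\Sigma_y^{-1}(y-g'_y)$.

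For real $q$, the density $P_{g'-qt}$ integrates to one. This says that $\mathbb E\exp(-q\zeta_t-q^2\kappa_y(t,t)/2)=1$ under $P_{g'}$. Hence $\mathbb E\exp(-q\zeta_t)\le\exp(q^2\beta/2)$. Taking $q=\ln d$ gives

$$\mathbb E\max_t\exp(-\zeta_t)\le\big(4d^{2k}\exp(q^2\beta/2)\big)^{1/q}=O(1).$$

Together with the off-diagonal bound, this shows that $\mathbb E\|U\|_2^2=O(N)$.

**Conclusion.** Cauchy–Schwarz and (8) give $\mathbb E\|E\|_2^2=\Omega(Nd/m)$ for every seed. Average (2) over the random game and apply (7) to obtain

$$N=O\big(A\sigma^2\ln d+\delta N\ln^2d\big).$$

For small $c$, the last term can be absorbed into the left side. Hence $N^{2/3}=O(A\,m^{2/3}\ln^2d)$. Since $s\le d+2^k(N+1)$ and $d\le m$, the theorem follows. $\square$

### A.5 Exponential Dependence on the Order

*Proof of Proposition 5.2.* Choose a uniform coalition $S^*$ of size $2k/3$, and let $\nu(S)=\pm\mathbb 1[S=S^*]$ with a uniform sign. The monomials of $\nu$ are the $2^{k/3}$ supersets of $S^*$. Hence $R_{s,k}=0$ and $R_0=\mu(S^*)\ge2^{-k}$. By Lemma 3.1,

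$$\|\phi[\nu]\|_2^2=\frac{\mu(S^*)^2}{(k-1)^2}\cdot\frac{2k}9\ \ge\ \frac{2\cdot2^{-k}}{9k}\,R_0.$$

Suppose $m\le\frac12\binom k{k/3}$. With probability at least $1/2$, the estimator's run on the zero game avoids $S^*$. In that case it returns the same output for both signs. Its average error is therefore at least $\frac12\|\phi[\nu]\|_2^2>\delta R_0$, which contradicts (2).

The last inequality in the proposition follows from $\binom k{k/3}\ge1.5^k\,2^{k/3}/(k+1)$. $\square$
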